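# Dual Averaging Forgets Link Failures: Maximum-Margin Learning on Separable Data up to a Sharp Outage Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk distributed dual averaging (RWDDA) lets each node average whichever messages arrive. When links fail, the training examples receive unequal and changing weights, and the existing analysis no longer applies. We determine when this changes the learned model, for unconstrained problems with step size $\alpha(t)=ct^{-p}$.

For convex Lipschitz losses and $1/2<p<1$, RWDDA has the same limit under all uniformly connected schedules if and only if the losses have a common minimizer. The limit is the minimizer of least norm. For the hinge loss on separable data and any $0<p<1$, every node converges to the global hard-margin SVM, with relative error eventually at most $2\sqrt{\alpha(t)}$. Failures may be one-sided, adversarial and increasingly long. It suffices that, once every $O(t^\beta)$ rounds, each example is processed and the update spreads within $\theta\log_\Delta t+O(1)$ rounds, where $\Delta$ bounds the number of states averaged and $\beta+\theta<1-p$. This threshold is sharp.

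For definable neural networks with the hinge loss, a constraint qualification and $\beta+\theta<\min(p,1-p)$, a run that comes close to a zero-loss network at one sufficiently late time approaches the KKT points of the global margin problem.

## 1 Introduction

Learning across sensors or data centers faces two difficulties at once. Different nodes hold different kinds of data, and some nodes are heard less often than others. If the nodes with negative examples also have the worst links, one expects the trained classifier to favor the positive class.

Mu, Kadav, Kruus, Goldfarb and Min [13] proposed RWDDA for this situation. Each node sums the dual vectors it has received, adds its own dual vector and subgradient, and divides by the number of dual vectors. No identifiers, acknowledgments or out-degrees are needed. In their SVM experiments, with data split by label and packet losses correlated with the label, RWDDA converged correctly where model averaging did not. Their proof, however, assumes a fixed undirected graph, on which the normalization exactly cancels the stationary distribution of a random walk. Failures destroy this cancellation.

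We show that RWDDA is protected by a different mechanism whenever the model can fit the data. The weights then affect how fast the method converges, but not its limit. Our results are the following.

1. **Convex losses.** If the losses have a common minimizer, RWDDA finds the one of least norm under every schedule below an explicit outage threshold. For separable SVM, the eventual error bound contains no network parameter (Theorem 1).
2. **Neural networks.** A local version holds for nonsmooth, nonconvex networks under a constraint qualification. Homogeneity is not required (Theorem 2).
3. **Limits.** Above the threshold, RWDDA can misclassify a whole class. Without a common minimizer, it has no schedule-independent limit. Unregularized model averaging can be changed permanently by finitely many lost packets (Section 4).

Section 7 extends the analysis to the logistic loss with any constant step size.

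## 2 Background

### 2.1 Problem Statement

A set of $n$ nodes holds $m$ losses $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$, which we call examples. Each example is held by at least one node. In round $t=1,2,\dots$, node $i$ processes a possibly empty batch $B_i(t)$ of its examples and receives the states of a set $\mathcal N_i(t)$ of other nodes. A message is either delivered in its round or lost.

These sets form the *schedule*. Fix an integer $\Delta\ge2$ with $|\mathcal N_i(t)|+1\le\Delta$ for all $i,t$. Our results are deterministic, so the schedule may depend on the data and the iterates.

**Definition 1.** Let $\beta,\theta\ge0$. A schedule is *$(\beta,\theta)$-connected* with constant $C$ if time splits into epochs $I_l=[t_l,t_{l+1})$, with $t_1=1$ and $|I_l|\le Ct_l^\beta$, such that every example $k$ has a *witness* $(i,t)$ in every epoch $I_l$. This means:

- $t\in I_l$ and $k\in B_i(t)$;
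- for some $D\le C+\theta\log_\Delta t_l$ with $t+D\in I_l$, every other node is reached from $i$ by a chain of messages delivered in increasing rounds among $t+1,\dots,t+D$.

Nothing else is required. Nodes may pause, take local steps or be disconnected for the rest of the epoch. We call $(0,0)$-connected schedules *uniformly connected*.

The definition also covers random failures. Suppose each link of a strongly connected digraph delivers, and each example is sampled, with its own fixed positive probability, with links and batches drawn independently in each round. A block of $n$ rounds then contains a witness for a given example with probability bounded below. By the Borel–Cantelli lemma, the schedule is almost surely $(\beta,0)$-connected for every $\beta>0$.

### 2.2 Related Work

Distributed dual averaging was introduced for doubly stochastic weights [6]. Later methods tolerate directed or failing links by restoring equal weights. Push-sum [20] and its loss-tolerant variant [18] use out-degrees. The method of Liang, Song and Yuan [11] needs only time-varying row-stochastic weights, but uses node indices and $n$ extra coordinates, as does the epigraph method of [22]. Constraints consensus [15] solves SVM-type programs by exchanging the constraints themselves. Uncorrected averaging can find *some* common fixed point of local maps [7]. We ask which solution an uncorrected learning algorithm selects.

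On separable data, centralized gradient descent with the logistic loss converges in direction to the hard-margin SVM [17]. This persists for large steps under nondegeneracy assumptions [21]. Insensitivity to example weights has been studied for fixed weights [3] and for weights with positive limits [23]. The weights produced by failures need not converge or stay away from zero. The closest decentralized result is that of Taheri and Thrampoulidis [19], who prove directional convergence for a normalized gradient method with a fixed doubly stochastic matrix.

For homogeneous networks, convergence to KKT directions is due to Lyu and Li [12]. Schechtman and Schreuder [16] treat stochastic subgradients by differential inclusions, assuming that the margin stays positive. Both results are centralized. To our knowledge, no earlier implicit-bias theorem covers adversarial directed link failures, even for linear models.

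We use several known ideas. Dual averaging contains a vanishing weight decay [10], as in Halpern's iteration [9]. Perceptrons with growing thresholds approximate the maximum margin [8]. Quadratic potentials weighted by a backward random walk appear in [14]. Limit curves are the standard tool of [1, 4].

## 3 RWDDA for failure-independent learning

### 3.1 RWDDA algorithm

We study the algorithm of [13] on $\mathbb R^d$, with each neighborhood replaced by the set of nodes actually heard. Our $y_i$ is the negative of their dual variable.

**Algorithm 1** (RWDDA). Fix $\alpha(t)=ct^{-p}$ with $c>0$ and $0<p<1$, and any initial states $y_i(1)$. In round $t$, each node $i$ does the following.

1. Set $x_i(t)=\alpha(t)y_i(t)$.
2. Let $g_i(t)$ be the average of subgradients of $f_k$ at $x_i(t)$ over $k\in B_i(t)$, or zero if the batch is empty.
3. Set
$$y_i(t+1)=\frac{\sum_{j\in\mathcal N_i(t)\cup\{i\}}y_j(t)-g_i(t)}{|\mathcal N_i(t)|+1}.$$

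Write the last step as
$$y_i(t+1)=\sum_jP_{ij}(t)y_j(t)+u_i(t),\qquad u_i(t)=-P_{ii}(t)g_i(t).\tag{3.1}$$
The matrix $P(t)$ is row stochastic, its diagonal is positive, and its positive entries are at least $1/\Delta$. Put $\tau(t)=1/\alpha(t)$.

The threshold comes from comparing two effects. Since $\alpha$ decreases, the model is pulled toward the origin at rate about $1/t$. This pull is the same at all nodes, so failures cannot distort it. A badly fitted example pushes back at an average rate of at least about $t^{-p-\beta-\theta}$. If $\beta+\theta<1-p$, the push dominates and each example acts as a hard constraint. The weight of a hard constraint does not matter.

### 3.2 RWDDA guarantees

For linear classification, let $a_k$ be the feature vector multiplied by its label, with $\|a_k\|\le1$. The data are *separable* if some $x$ satisfies $\langle a_k,x\rangle\ge1$ for all $k$. The *hard-margin SVM* is the least-norm such $x$.

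**Theorem 1.** *Let the schedule be $(\beta,\theta)$-connected with $\beta+\theta<1-p$.*

*(a) Suppose the $f_k$ are convex and $L$-Lipschitz, have a common minimizer, and $p>1/2$. Then every $x_i(t)$ converges to the least-norm common minimizer $x^\star$.*

*(b) Suppose $f_k(x)=(1-\langle a_k,x\rangle)_+$ and the data are separable, with hard-margin SVM $x^\star$. Then, for any $p\in(0,1)$, all nodes $i$ and all sufficiently large $t$,*
$$\|x_i(t)-x^\star\|\le2\|x^\star\|\sqrt{\alpha(t)}.$$

Part (b) includes the choice $p=1/2$ of [13]. The time from which the bound holds does depend on the network.

For neural networks, let $q_k(x)$ be the output on example $k$ multiplied by its label, and let $f_k=(1-q_k)_+$. We assume that the $q_k$ are locally Lipschitz and definable in one o-minimal structure. This covers finite networks built from affine maps, products, ReLU, max-pooling, sigmoid and softmax.

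As the subgradient of $f_k$ at $x$, the algorithm uses $-\chi v$, with $v$ in the Clarke subdifferential $\partial q_k(x)$. Here $\chi=1$ if $q_k(x)<1$, $\chi\in[0,1]$ if $q_k(x)=1$, and $\chi=0$ otherwise. The global margin problem is
$$\min_{x\in Z}\tfrac12\|x\|^2,\qquad Z=\{x:q_k(x)\ge1\text{ for all }k\}.\tag{3.2}$$
Define
$$G(x)=\operatorname{conv}\bigcup_{k:\,q_k(x)\le1}\partial q_k(x).$$
A point $x\in Z$ is a *KKT point* of (3.2) if it is zero or a nonnegative multiple of an element of $G(x)$. We assume the constraint qualification
$$0\notin G(x)\quad\text{for all }x\in Z.\tag{CQ}$$
For networks that are positively homogeneous of degree $H>0$, (CQ) follows from Euler's identity $\langle v,x\rangle=Hq_k(x)$ [12]. For any definable network, it holds for all but finitely many choices of the hinge level in place of $1$ (Lemma 4).

**Theorem 2.** *In this setting, assume (CQ) and $\beta+\theta<\min(p,1-p)$. For every $x^\circ\in Z$, $\varepsilon>0$ and $C$, there are $\delta>0$ and $T$ such that the following holds for every $(\beta,\theta)$-connected schedule with constant $C$. If all $x_i(t_0)$ are within $\delta$ of $x^\circ$ at one time $t_0\ge T$, then:*

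*(a) $\|x_i(t)\|\le\|x^\circ\|+\varepsilon$ and $\max_kf_k(x_i(t))\le\varepsilon$ for all $i$ and all $t\ge t_0$;*

*(b) $x_i(t)-x_j(t)\to0$ for all $i,j$, the norms $\|x_i(t)\|$ converge, and every accumulation point is a KKT point of (3.2).*

*If $x^\circ$ is a strict local minimizer of (3.2) with no other KKT point nearby, then $\delta$ and $T$ can be chosen so that all these runs converge to $x^\circ$.*

The theorem does not assume bounded iterates. It also does not assert that training reaches a neighborhood of $Z$.

## 4 Limits of Fault Tolerance

We use one elementary fact. If a row-stochastic matrix has a column with all entries at least $\omega$, then averaging with it shrinks the diameter of the states by a factor of at most $1-\omega$.

### 4.1 The outage threshold

**Theorem 3.** *Let $\Delta\ge2$, $0<\beta\le1$, $\theta\ge0$ and $\beta+\theta>1-p$. There are two separable examples in $\mathbb R^2$ and a $(\beta,\theta)$-connected schedule on $\Delta+1$ nodes for which RWDDA with the hinge loss, started at zero, converges at every node to a classifier that misclassifies one example.*

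*Proof.* Take $\Delta-1$ core nodes and one relay, all holding $a_1=(1,0)$. A remote node holds $a_2=(-1,1)/\sqrt2$, which represents the negative class. Every node processes its example in every round.

By default, the core nodes hear each other, the relay hears all core nodes, and the remote node hears one fixed core node. Put $b_l=\lfloor\theta\log_\Delta t_l\rfloor$ and $|I_l|=\lceil t_l^\beta\rceil+b_l+4$. Each epoch has two exceptions:

- in round $t_l+1$, the relay hears only the remote node;
- in round $t_l+b_l+2$, the core nodes also hear the relay.

Both examples have witnesses in round $t_l$, so the schedule is $(\beta,\theta)$-connected.

The second coordinates of the $y_i$ are nonnegative. Let $M(t)$ be the largest one held by a core node up to time $t$. By induction, those of the relay and the remote node are at most $M(t)+1$. Each default round divides the relay's excess over $M$ by at least $\Delta$. Hence $M$ increases by at most $\Delta^{-b_l}\le\Delta t_l^{-\theta}$ in epoch $l$, and
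$$M(t)=O\Big(\sum_{s\le t}s^{-\beta-\theta}\Big)=o(t^p).$$

Over any two consecutive rounds, every node gives weight at least $\Delta^{-2}$ to the fixed core node. The diameter of the $y_i$ is therefore bounded by a constant $\delta_0$.

Now consider first coordinates. Their maximum cannot increase while it exceeds $\tau(t)+\delta_0$. Their minimum over the core can decrease only when the relay is heard, and then by at most $\delta_0$. In all other rounds, this minimum increases by at least $1/\Delta$ whenever it is below $\tau(t)-\delta_0$. The epochs grow and the increments of $\tau$ vanish, so all first coordinates equal $\tau(t)+O(1)$.

Thus $x_i(t)\to(1,0)$, and $\langle a_2,(1,0)\rangle<0$. □

### 4.2 A common minimizer is necessary

**Proposition 1.** *Let the $f_k$ be convex and $L$-Lipschitz. If all nodes converge to the same point $x^\star$ under every uniformly connected schedule, then $x^\star$ minimizes every $f_k$.*

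*Proof.* Fix $k$, a node $i$ holding it, and $b\ge2$. In every round, all other nodes hear only $i$ and process all their examples. Node $i$ processes only $k$ and hears nobody, except in every $b$-th round. In those rounds it processes all its examples and hears one other node, chosen cyclically. This schedule is uniformly connected.

Column $i$ of $P(t)$ is at least $1/2$, so the diameter of the $y_j$ is eventually at most $5L$. An exceptional round then moves $y_i$ by at most $3L$. An ordinary round moves it by $-g_i(t)$.

Convergence gives $y_i(t)=o(t)$. The mean of $g_i$ over ordinary rounds therefore has norm at most $3L/(b-1)+o(1)$. These subgradients approach the compact convex set $\partial f_k(x^\star)$. Letting $b\to\infty$ gives $0\in\partial f_k(x^\star)$. □

### 4.3 Comparison with model averaging

Unregularized model averaging is the iteration $x_i(t+1)=\sum_jP_{ij}(t)x_j(t)+\alpha(t)u_i(t)$.

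**Proposition 2.** *For the hinge loss, there are separable data on two nodes and two schedules, each losing finitely many packets, under which the iterates of model averaging eventually stay at least $1/4$ apart.*

*Proof.* Node 1 holds $(1,1)/\sqrt2$ and node 2 holds $(1/2,0)$. Both start at zero and process their example in every round. All updates are coordinatewise nonnegative, so the minimum of each coordinate over the nodes never decreases.

First, drop all messages to node 1 for $N$ rounds. Since $\sum_t\alpha(t)=\infty$, its second coordinate reaches $1/\sqrt2$. For large $N$, both second coordinates exceed $1/2$ by round $N$, and they remain above $1/2$.

Alternatively, drop all messages to node 2 for $N$ rounds. That node stays on the first axis and reaches first coordinate at least $2$. Both first coordinates then come to exceed $\sqrt2$, after which node 1 never updates again. Its second coordinate halves in each remaining round of the outage. For large $N$, both second coordinates stay below $1/4$ from then on. □

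By Theorem 1, RWDDA converges to $(2,0)$ under both schedules.

## 5 Conclusion

For convex Lipschitz losses and $1/2<p<1$, a common minimizer is exactly what makes the limit of RWDDA independent of uniformly connected failures. The protection extends to polynomially long outages, up to the line $\beta+\theta=1-p$, and it has a local counterpart for neural networks.

We do not settle the boundary case, nor treat delayed messages or a fixed regularizer. Since the experiments of [13] use a regularizer, our results suggest a mechanism for their observations without fully explaining them. The transient in our proofs is exponential in $C$, reflecting the attenuation at the relay in Theorem 3.

## 6 Convergence Analysis

### 6.1 The backward random walk

Let $\pi(1),\dots,\pi(T)$ be probability vectors with $\pi(t)^\top=\pi(t+1)^\top P(t)$. The terminal vector $\pi(T)$ is arbitrary. Put
$$\bar y(t)=\sum_i\pi_i(t)y_i(t),\qquad \tilde y_i(t)=\sum_jP_{ij}(t)y_j(t).$$
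By (3.1),
$$\bar y(t+1)=\bar y(t)+\sum_i\pi_i(t+1)u_i(t).\tag{6.1}$$
We measure the size of the updates and the variance removed by averaging through
$$U(t)=\sum_i\pi_i(t+1)\|u_i(t)\|,\qquad J(t)=\sum_{i,j}\pi_i(t+1)P_{ij}(t)\|y_j(t)-\tilde y_i(t)\|^2.$$
Write $U_l,J_l$ for their sums over $I_l$. Set
$$K_l=m\Delta^{C+1}t_l^\theta,\qquad\zeta_l=\tau(t_{l+1})-\tau(t_l).$$
The outage condition enters through
$$\zeta_lK_l=O(t_l^{p-1+\beta+\theta})\to0.\tag{6.2}$$

The first lemma compares a witness with the weighted mean. It loses only one power of $K_l$, which is what gives the sharp threshold.

**Lemma 1.** *Let $(i,t)$ be a witness in an epoch with $t_{l+1}\le T$. Then column $i$ of $P(t_{l+1}-1)\cdots P(t)$ is entrywise at least $1/K_l$, and*
$$\frac{\pi_i(t+1)P_{ii}(t)}{|B_i(t)|}\ge\frac1{K_l},\qquad\|y_i(t)-\bar y(t_{l+1})\|\le K_lU_l+\sqrt{K_lJ_l}.$$

*Proof.* Each message or waiting step of a chain has weight at least $1/\Delta$. So column $i$ of $P(t+D)\cdots P(t+1)$ is at least $\Delta^{-D}$. Left multiplication by stochastic matrices or probability vectors preserves this bound. Since $P_{ii}(t)\ge1/\Delta$ and $|B_i(t)|\le m$, the first two claims follow.

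For the third, run a random walk backward in time. Draw $\iota(t_{l+1})$ from $\pi(t_{l+1})$, and draw $\iota(s)$ from row $\iota(s+1)$ of $P(s)$. Then $\iota(s)$ has law $\pi(s)$. By (3.1),
$$y_{\iota(t)}(t)-y_{\iota(t_{l+1})}(t_{l+1})=M-N,$$
where
$$M=\sum_{s=t}^{t_{l+1}-1}\big(y_{\iota(s)}(s)-\tilde y_{\iota(s+1)}(s)\big),\qquad N=\sum_{s=t}^{t_{l+1}-1}u_{\iota(s+1)}(s).$$
The terms of $M$ are martingale differences in reversed time. Hence $\mathbb E\|M\|^2\le J_l$. Also $\mathbb E\|N\|\le U_l$.

Let $\mathbb E_j$ denote expectation for the walk started at $j$. For every $j$, the event $\iota(t)=i$ has probability at least $1/K_l$. Conditioning on it gives
$$\|y_i(t)-y_j(t_{l+1})\|\le K_l\,\mathbb E_j\|N\|+\big(K_l\,\mathbb E_j\|M\|^2\big)^{1/2}.$$
Average over $j$ with weights $\pi_j(t_{l+1})$ and apply Jensen's inequality. □

### 6.2 Convex losses

Define
$$r_i(t)=y_i(t)-\tau(t)x^\star,\qquad\bar r(t)=\sum_i\pi_i(t)r_i(t),\qquad W(t)=\sum_i\pi_i(t)\|r_i(t)\|^2.$$

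**Lemma 2.** *If all subgradients have norm at most $L$, then for any sequence $\tau$,*
$$\begin{aligned}W(t+1)\le{}&W(t)-\tfrac12J(t)+3LU(t)+2\sum_i\pi_i(t+1)\langle u_i(t),r_i(t)\rangle\\&-2\big(\tau(t+1)-\tau(t)\big)\langle x^\star,\bar r(t+1)\rangle.\end{aligned}$$

*Proof.* The variance identity gives
$$\sum_i\pi_i(t+1)\|\tilde y_i(t)-\tau(t)x^\star\|^2=W(t)-J(t).$$
Adding $u_i$ changes the $i$-th square by $2\langle u_i,r_i\rangle+2\langle u_i,\tilde y_i-y_i\rangle+\|u_i\|^2$. Since $u_i=-P_{ii}g_i$,
$$2\langle u_i,\tilde y_i-y_i\rangle+\|u_i\|^2\le\tfrac12P_{ii}\|\tilde y_i-y_i\|^2+3P_{ii}\|g_i\|^2.$$
The weighted sum of the right side is at most $J(t)/2+3LU(t)$. Finally, replacing $\tau(t)$ by $\tau(t+1)=\tau(t)+\zeta$ adds $-2\zeta\langle x^\star,\bar r(t+1)\rangle-\zeta^2\|x^\star\|^2$. □

The last term in Lemma 2 is controlled by the losses. Put
$$\psi_k(r,\tau)=\tau\big[f_k(x^\star+r/\tau)-f_k(x^\star)\big].$$
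This function is nonnegative and $L$-Lipschitz in $r$. By convexity, it is nonincreasing in $\tau$.

**Lemma 3.** *In Theorem 1(a), for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $r$ and all $\tau>0$,*
$$-\langle x^\star,r\rangle\le\varepsilon(\tau+\|r\|)+C_\varepsilon\max_k\psi_k(r,\tau).$$
*In Theorem 1(b), this holds with $\varepsilon=0$ and $C_0=\|x^\star\|^2$.*

*Proof.* By scaling, take $\tau=1$. Every common minimizer $x^\star+r$ satisfies $\langle x^\star,r\rangle\ge0$. Thus $\max_k\psi_k(r,1)$ has a positive lower bound on the compact set $\{\|r\|\le1,\ -\langle x^\star,r\rangle\ge\varepsilon\}$. This gives
$$-\langle x^\star,r\rangle\le\varepsilon+C_\varepsilon\max_k\psi_k(r,1)\qquad(\|r\|\le1).$$
For $\|r\|>1$, apply this to $r/\|r\|$ and use convexity.

For the SVM, the optimality conditions give
$$x^\star=\sum_k\lambda_ka_k,\qquad\lambda_k\ge0,\qquad\sum_k\lambda_k=\|x^\star\|^2,\tag{6.3}$$
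with $\langle a_k,x^\star\rangle=1$ whenever $\lambda_k>0$. For those $k$, we have $\psi_k(r,\tau)=(-\langle a_k,r\rangle)_+$. □

**Proof of Theorem 1.** Fix a node and a time $T$, and let $\pi(T)$ be the point mass at that node. Put $w=\max_{t\le T}\sqrt{W(t)}$. The node's distance from $x^\star$ at time $T$ is at most $w/\tau(T)$, and $\|\bar r(t)\|\le w$ for $t\le T$.

Consider an epoch with $t_{l+1}\le T$, and put
$$A_l=-\sum_{t\in I_l}\sum_i\pi_i(t+1)\langle u_i(t),r_i(t)\rangle,\qquad E_l=K_lU_l+\sqrt{K_lJ_l}+\zeta_l\|x^\star\|.$$
Every $g\in\partial f_k(x_i(t))$ satisfies $\langle g,r_i(t)\rangle\ge\psi_k(r_i(t),\tau(t))\ge0$. So all terms of $A_l$ are nonnegative.

Let $(i,t)$ be the witness of $k$. Lemma 1 and the monotonicity of $\psi_k$ give
$$\psi_k\big(\bar r(t_{l+1}),\tau(t_{l+1})\big)\le\psi_k\big(r_i(t),\tau(t)\big)+LE_l\le K_lA_l+LE_l.$$
By (6.1), $\|\bar r(t+1)-\bar r(t_{l+1})\|\le E_l$ for all $t\in I_l$. Sum Lemma 2 over the epoch and apply Lemma 3 at $t_{l+1}$. With $C'=C_\varepsilon L+\|x^\star\|$, we obtain
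$$\begin{aligned}W(t_{l+1})-W(t_l)\le{}&-\tfrac12J_l-2A_l+3LU_l\\&+2\zeta_l\big[\varepsilon(\tau(T)+w)+C_\varepsilon K_lA_l+C'E_l\big].\end{aligned}$$

By (6.2), the terms containing $A_l$ have a nonpositive sum for large $l$. Also $2C'\zeta_l\sqrt{K_lJ_l}\le J_l/2+2C'^2\zeta_l^2K_l$, so
$$2C'\zeta_lE_l\le\tfrac12J_l+o(1)(U_l+\zeta_l),\tag{6.4}$$
where $o(1)$ tends to zero with $l$, uniformly in $T$.

Within an incomplete epoch, Lemma 2 bounds the increase of $W$ by $3L\sum_tU(t)+2\zeta_l\|x^\star\|w$. During any fixed number of initial epochs, $W$ is bounded independently of $T$. Summing up to the time at which $W$ is largest, we find that for every $\eta>0$,
$$w^2\le O(1+w)+(3L+\eta)\sum_{t<T}U(t)+\eta\tau(T)+2\varepsilon\tau(T)\big(\tau(T)+w\big).\tag{6.5}$$
The implied constant may depend on $\varepsilon$ and $\eta$, but not on $T$.

*(a)* Since $p>1/2$, we have $\sum_{t<T}U(t)\le LT=o(\tau(T)^2)$. By (6.5), $s=\limsup_Tw/\tau(T)$ is finite and satisfies $s^2\le2\varepsilon(1+s)$. As $\varepsilon$ is arbitrary, $s=0$.

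*(b)* Take $L=1$ and $\varepsilon=0$. Each $u_i$ is a nonnegative combination of the $a_k$, and $\langle x^\star,a_k\rangle\ge1\ge\|a_k\|$. Hence $\|u_i\|\le\langle x^\star,u_i\rangle$. By (6.1),
$$\sum_{t<T}U(t)\le\langle x^\star,\bar y(T)-\bar y(1)\rangle\le\|x^\star\|^2\tau(T)+O(1+w).\tag{6.6}$$
Substituting in (6.5) and letting $\eta\to0$ gives $\limsup_Tw^2/\tau(T)\le3\|x^\star\|^2$. Therefore $w/\tau(T)\le2\|x^\star\|\sqrt{\alpha(T)}$ for large $T$. □

### 6.3 Neural networks

We use three published facts. Let $q$ be locally Lipschitz and definable.

- **(F1)** Along any absolutely continuous curve $X$, for almost every $s$, $(q\circ X)'(s)=\langle v,X'(s)\rangle$ for all $v\in\partial q(X(s))$ [4, Theorem 5.8].
- **(F2)** As $x\to x_0$, $q(x)-q(x_0)-\langle v,x-x_0\rangle=o(\|x-x_0\|)$, uniformly over $v\in\partial q(x)$ [2].
- **(F3)** A definable set has finitely many components. Any two points of a component are joined within it by a continuous path whose coordinates are piecewise monotone and $C^1$ [5]. Such a path is absolutely continuous.

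Put $F(x)=\operatorname{conv}(G(x)\cup\{-x\})$. The maps $F$ and $G$ are upper semicontinuous with compact convex values, possibly empty in the case of $G$. Neither depends on the schedule.

If an absolutely continuous curve $X$ lies in $Z$, then $q_k\circ X$ has a minimum wherever it equals $1$. So (F1) gives, for almost every $s$,
$$\langle v,X'(s)\rangle=0\quad\text{for all }v\in G(X(s)).\tag{6.7}$$

**Lemma 4.** *The norm takes finitely many values on the KKT points. Condition (CQ) fails for at most finitely many hinge levels.*

*Proof.* The KKT set is definable. Along a path in it, (6.7) gives $\langle X,X'\rangle=0$. The first claim follows from (F3).

For the second, let $q=\min_kq_k$, and consider the definable set of $x$ with $0\in\operatorname{conv}\bigcup_{k:q_k(x)=q(x)}\partial q_k(x)$. Along a path in this set, $(q\circ X)'$ agrees almost everywhere with $(q_k\circ X)'$ for each minimizing $k$. By (F1), it is zero. So $q$ takes finitely many values on the set, and (CQ) holds at every other level. □

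**Lemma 5.** *Assume (CQ), and let $X:[0,S]\to\mathbb R^d$ be Lipschitz, with $S>0$ and $X(0)\in Z$.*

*(a) It is impossible that $X'\in G(X)$ almost everywhere.*

*(b) If $X$ lies in $Z$, $X'\in F(X)$ almost everywhere, and $X(0)$ is not a KKT point, then $\|X(S)\|<\|X(0)\|$.*

*Proof.* (a) Suppose otherwise, and put $x_0=X(0)$. Every index contributing to $G(x)$ satisfies $q_k(x)\le1\le q_k(x_0)$. By (F2), $\langle v,x-x_0\rangle\le o(\|x-x_0\|)$ for $v\in G(x)$. The derivative of $\|X(s)-x_0\|$ is therefore at most $o(1)$ as $s\to0$, and $(X(s)-x_0)/s\to0$.

This quotient is an average of values of $X'$. By upper semicontinuity and convexity, its distance from $G(x_0)$ tends to zero. Thus $0\in G(x_0)$, contradicting (CQ).

(b) Write $X'=-\sigma X+(1-\sigma)v$ with $\sigma\in[0,1]$ and $v\in G(X)$, taking $\sigma=1$ when $G(X)$ is empty. By (6.7), $\|X'\|^2=-\sigma\langle X,X'\rangle$. Hence $\langle X,X'\rangle\le-\|X'\|^2$.

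If the norm does not decrease, $X$ is constant and $0\in F(X(0))$. By (CQ), the corresponding $\sigma$ is positive, so $X(0)$ is a KKT point. □

Part (a) says that, however the examples are weighted, their gradients alone cannot sustain any motion starting from $Z$. We now transfer Lemma 5 to the algorithm.

Fix one witness for each example and epoch. Call an epoch *corrective* if $q_k(x_i(t))<1$ at the witness $(i,t)$ of some example $k$. Put $\varphi=\max_kf_k$.

**Lemma 6.** *Under the assumptions of Theorem 2, take a sequence of runs, indexed by $\nu$, with the same parameters. Suppose $T_\nu\to\infty$ and $\delta_\nu=\max_i\|x_i(T_\nu)-x^\circ\|\to0$, where $x^\circ\in Z$. Then*
$$\limsup_\nu\sup_{i,\,t\ge T_\nu}\|x_i(t)\|\le\|x^\circ\|,\qquad\lim_\nu\sup_{i,\,t\ge T_\nu}\varphi(x_i(t))=0.$$
*For large $\nu$, the run has infinitely many noncorrective epochs.*

*Proof.* Follow each run from $T_\nu$ until some node first leaves the ball of radius $\|x^\circ\|+2$. Let $L$ be a Lipschitz constant of the $q_k$ near this ball. All estimates are up to that exit, and $o(1)$ is uniform as $\nu\to\infty$.

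By a diagonal argument, choose the weights $\pi(t)$ of each run for all $t$ at once. Put $X_l=\alpha(t_l)\bar y(t_l)$.

*Step 1: the nodes stay close.* Let $d_l$ be the diameter of the $y_i(t_l)$. The column bound of Lemma 1 gives
$$d_{l+1}\le(1-1/K_l)d_l+2L|I_l|\le\max\{d_l,\,2LK_l|I_l|\}.$$
Including incomplete epochs, the diameter at time $t$ exceeds that at $T_\nu$ by at most $O(t^{\beta+\theta})$. The point $\alpha(t)\bar y(t)$ moves by $O(t_l^{\beta-p})$ during an epoch. So, for $t\in I_l$ with $t_l\ge T_\nu$,
$$\|x_i(t)-X_l\|\le2\delta_\nu\frac{\alpha(t_l)}{\alpha(T_\nu)}+O(t_l^{\beta+\theta-p})=o(1).\tag{6.8}$$
Likewise, all nodes stay within $o(1)$ of $x^\circ$ until the first full epoch begins.

*Step 2: limit curves.* By (6.1),
$$X_{l+1}=X_l-\sigma_lX_l+\mu_lV_l,\qquad\sigma_l=\alpha(t_{l+1})\zeta_l.$$
Here $V_l$ is a convex combination of elements of the sets $G(x_i(t))$, $t\in I_l$, and $\mu_l\ge0$ is $\alpha(t_{l+1})$ times their total coefficient in (6.1).

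Call $s_l=\sigma_l+\mu_l=O(t_l^{\beta-p})$ the *duration* of the epoch. Since $1-\sigma_l=\alpha(t_{l+1})/\alpha(t_l)$ and $\alpha\to0$, we have $\sum_l\sigma_l=\infty$. In a corrective epoch, Lemma 1 gives $\mu_l\ge\alpha(t_{l+1})/K_l$, so
$$\sigma_l/\mu_l\le\zeta_lK_l=o(1).\tag{6.9}$$
In a noncorrective epoch, (6.8) shows that $\varphi(X_l)$ and $\varphi(X_{l+1})$ are $o(1)$.

Interpolate the $X_l$ linearly, spending time $s_l$ on step $l$. The speed is uniformly bounded. Given a stretch of duration at least $S>0$ from each run, Arzelà–Ascoli yields a subsequence converging uniformly on $[0,S]$ to a Lipschitz curve $X$.

Fix $s$ and $\eta>0$. By (6.8) and upper semicontinuity, for large $\nu$ all slopes near time $s$ lie within $\eta$ of the convex set $F(X(s))$. The same then holds for difference quotients of $X$. Hence $X'\in F(X)$ almost everywhere. If all epochs in the stretches are corrective, (6.9) gives $X'\in G(X)$ in the same way.

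*Step 3: the loss stays small.* A maximal stretch of corrective epochs begins at the first full epoch or just after a noncorrective one. In both cases it begins where $\varphi=o(1)$. If such stretches had duration at least $S>0$ along a subsequence, their limit would contradict Lemma 5(a). So their durations are $o(1)$. Since the speed is bounded, $\varphi(X_l)=o(1)$ for all $l$. In particular, every limit curve lies in $Z$.

*Step 4: the norm does not rise.* Take $\|x^\circ\|<a<a'<\|x^\circ\|+1$, where $a$ is not the norm of a KKT point. Suppose $\|X_l\|$ reaches $a'$ in infinitely many runs. In each, consider the stretch starting at the last earlier index with $\|X_l\|\le a$.

These stretches have durations bounded below. They give a limit curve in $Z$ with $\|X(0)\|=a$ and $\|X(S)\|\ge a$, contradicting Lemma 5(b). By Lemma 4, $a$ and $a'$ can be arbitrarily close to $\|x^\circ\|$.

Together with (6.8), this rules out an exit for large $\nu$ and proves both limits. Finally, the total duration is infinite and corrective stretches are short, so there are infinitely many noncorrective epochs. □

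**Proof of Theorem 2.** We may assume $\varepsilon<1$. By Lemma 6, there are $\delta$ and $T$ for which every run in the theorem satisfies (a) and has infinitely many noncorrective epochs. Otherwise, counterexamples with $\delta\to0$ and $T\to\infty$ would contradict that lemma.

Fix such a run. The bound in (6.8) tends to zero with $l$. So the nodes agree asymptotically, and their accumulation points are those of $X_l$. The noncorrective epochs supply an accumulation point in $Z$.

Apply Lemma 6 to copies of this one run, with $T_\nu$ tending to infinity along that subsequence. We get $\varphi(x_i(t))\to0$, so every accumulation point $x_\infty$ lies in $Z$. Applying Lemma 6 at each $x_\infty$ gives $\limsup_t\|x_i(t)\|\le\|x_\infty\|$. Hence the norms converge.

Step 2 now gives a limit curve of duration $1$ starting at any $x_\infty$. It consists of accumulation points, so it lies in $Z$ and has constant norm. By Lemma 5(b), $x_\infty$ is a KKT point.

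For the last claim, choose $\rho>0$ so that, within distance $2\rho$ of $x^\circ$, there is no other KKT point and all other points of $Z$ have larger norm. By compactness, for small $\varepsilon$ no point of the shell $\rho\le\|x-x^\circ\|\le2\rho$ satisfies both inequalities in (a). For small $\delta$ and large $T$, Step 1 shows that consecutive iterates differ by less than $\rho$. They cannot cross the shell, so $x^\circ$ is the only accumulation point. □

## 7 Extension

With a constant step size, RWDDA coincides with model averaging. For the logistic loss, the exponential tail takes over the role of the decreasing step size.

**Theorem 4.** *Let $f_k(x)=\ln(1+e^{-\langle a_k,x\rangle})$ on separable data with hard-margin SVM $x^\star$. Run Algorithm 1 with any constant $\alpha(t)=c>0$ under a $(\beta,\theta)$-connected schedule with $\beta+\theta<1$. Then, for every node,*
$$\limsup_{t\to\infty}\Big\|\frac{x_i(t)}{\ln t}-x^\star\Big\|\le\sqrt{2(\beta+\theta)}\,\|x^\star\|.$$
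*In particular, $x_i(t)/\ln t\to x^\star$ under every uniformly connected schedule, and almost surely under the random schedules of Section 2.1.*

*Proof.* Use the notation of Section 6.2, but now with $\tau(t)=(\ln t)/c$. Lemmas 1 and 2 still hold, with $L=1$. Since $\zeta_lK_l=O(t_l^{\beta+\theta-1})\to0$, (6.4) holds as well. So does (6.6), because each $u_i$ is again a nonnegative combination of the $a_k$.

Put $h=\langle a_k,x_i(t)\rangle$. The negative gradient of $f_k$ is $a_k/(1+e^h)$, and $\langle a_k,r_i(t)\rangle\le(h-\ln t)/c$, with equality when $\lambda_k>0$ in (6.3). Since $(h-\ln t)_+/(1+e^h)\le1/t$,
$$\sum_i\pi_i(t+1)\langle u_i(t),r_i(t)\rangle\le\frac1{ct}-A(t),$$
where $-A(t)\le0$ collects the terms with $\langle a_k,r_i(t)\rangle<0$. Let $A_l=\sum_{t\in I_l}A(t)$.

Fix $\varepsilon\in(\beta+\theta,1)$, and let $(i,t)$ be the witness of an example with $\lambda_k>0$. If $-\langle a_k,r_i(t)\rangle>\varepsilon\tau(t)$, then $h<(1-\varepsilon)\ln t$, so $1/(1+e^h)\ge t^{\varepsilon-1}/2$. In either case, Lemma 1 gives
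$$-\langle a_k,r_i(t)\rangle\le\varepsilon\tau(T)+2t_{l+1}^{1-\varepsilon}K_lA_l.$$
By (6.3) and Lemma 1 again,
$$-\langle x^\star,\bar r(t_{l+1})\rangle\le\|x^\star\|^2\big(\varepsilon\tau(T)+2t_{l+1}^{1-\varepsilon}K_lA_l+E_l\big).$$

Use this in place of Lemma 3 when summing Lemma 2. The terms with $A_l$ are absorbed for large $l$, because $\zeta_lK_lt_{l+1}^{1-\varepsilon}=O(t_l^{\beta+\theta-\varepsilon})\to0$. The terms with $E_l$ are handled by (6.4), the sum of $U(t)$ by (6.6), and $\sum_{t<T}1/(ct)=O(1+\tau(T))$. Treating initial and incomplete epochs as before, we obtain
$$w^2\le O\big(1+w+\tau(T)\big)+2\varepsilon\|x^\star\|^2\tau(T)^2.$$
At the chosen node, $\|x_i(T)/\ln T-x^\star\|\le w/\tau(T)$. Let $T\to\infty$ and then $\varepsilon\downarrow\beta+\theta$. □
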